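# On the Complexity of the Game-theoretic Ranking Semantics in Abstract Argumentation: EXPTIME-Completeness on Acyclic Frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that comparing two arguments under the game-theoretic semantics of Matt and Toni, with its standard reward function, is **EXPTIME**-complete. So is testing two arguments for equal strength. Hardness holds for acyclic bipartite frameworks without walks longer than six. It persists if unequal strengths are promised to differ by at least $2^{-n}$, where $n$ is the number of arguments. Hence no polynomial-time algorithm computes this ranking, and this conclusion needs no complexity assumption. The proof shows that counting the attacks between two sets of arguments suffices to simulate exponentially large sparse matrix games exactly.

## 1 Introduction

An abstract argumentation framework (AAF) [Dung, 1995] records which arguments of a debate attack which others. A *ranking-based semantics* [Amgoud and Ben-Naim, 2013] uses this graph to order the arguments by strength. Such semantics have mostly been compared by the principles they satisfy [Bonzon et al., 2016]. Blümel, Sauerwald, Skiba and Thimm [2026] recently drew attention to their computational complexity. They showed that the discussion-based semantics, which compares numbers of walks, can be computed in polynomial time, and pointed out that many other semantics were still unclassified. The difficulty in their case comes from cycles, which create arbitrarily long walks. On acyclic frameworks their problem is easy.

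We determine the complexity of the *game-theoretic semantics* of Matt and Toni [2008]. It is one of the six semantics in the comparative study of Bonzon et al. [2016], and the only one of them that always ranks self-attacking arguments below all others. It has since been extended to a family of strength measures [Baroni et al., 2017]. A proponent and an opponent simultaneously choose sets of arguments, and the reward depends on how many attacks run in each direction. The strength of an argument is the value of this zero-sum game. The direct algorithm solves a linear program of exponential size. To our knowledge, it was not known whether this can be avoided, even on acyclic frameworks.

We show that the problem is **EXPTIME**-complete. For comparison, reasoning with Dung's semantics stays within the second level of the polynomial hierarchy and is easy on acyclic frameworks [Dvořák and Dunne, 2018]. Weak admissibility [Dvořák et al., 2022] and tenability [Andrews et al., 2026] lead to **PSPACE**-complete problems.

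The closest earlier results concern succinct games. Deciding the value of a zero-sum game is **EXPTIME**-complete if the payoffs are given by a circuit [Feigenbaum et al., 1995] or by a Boolean formula [Ianovski, 2014]. There, the reduction is free to program the payoff function. Here that function is fixed and depends on the interaction of the players only through two edge counts. Moreover, the opponent may choose any set at all, and an acyclic framework has no mutual attacks with which to encode choices.

Our contributions are the following.

- **[Equality from Counting]** A lottery that neither player can bias turns a single count into an exact equality test between the players' choices. (Section 5)
- **[Sparse Games → Frameworks]** Consider a game with entries in $\{-1,0,1\}$ and at most three non-zero entries per column, listed by a circuit. Up to an explicit affine map, its value is the strength of an argument in an acyclic bipartite AAF of polynomial size without walks longer than six. (Section 6)
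- **[Complexity of the Semantics]** Comparing strengths and testing them for equality are **EXPTIME**-complete, both in general and on these AAFs. Hardness survives an inverse-exponential gap. (Section 7)

Sections 2 and 3 fix notation and define the semantics. Section 4 provides the hard games from which we reduce. Sections 5 to 7 contain the results above, and Section 8 closes with open questions.

## 2 Background and Basic Notions

We write $[k]=\{1,\dots,k\}$, $\oplus$ for addition modulo 2, and $\varepsilon$ for the empty word. All reductions are polynomial-time many-one reductions. Gates of Boolean circuits have two inputs. **EXPTIME** is the class of problems decidable in deterministic time $2^{\mathrm{poly}(n)}$. By the time hierarchy theorem, it strictly contains **PTIME**.

A *zero-sum game* is a finite rational matrix $G$. For probability distributions $\mu$ on its rows and $\nu$ on its columns, $G(\mu,\nu)$ is the expected entry. The *value* of $G$ is
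$$\mathrm{val}(G)=\max_\mu\min_\nu G(\mu,\nu)=\min_\nu\max_\mu G(\mu,\nu).$$
*Optimal* strategies $\mu,\nu$ satisfy $G(r,\nu)\le \mathrm{val}(G)\le G(\mu,c)$ for all rows $r$ and columns $c$. Linear programming computes the value in time polynomial in the size of the matrix [Khachiyan, 1979].

## 3 Abstract Argumentation

An AAF is a pair $F=(A,R)$ of a finite set of arguments and an attack relation $R\subseteq A\times A$. For $P,O\subseteq A$, let $\mathrm{att}(P,O)=|R\cap(P\times O)|$. The set $P$ is *conflict-free* if $\mathrm{att}(P,P)=0$. We call $F$ *shallow* if $A$ is the union of two conflict-free sets and no walk in $F$ has more than six edges. Shallow AAFs are thus bipartite and acyclic.

**Definition 3.1** (Matt and Toni, 2008). For $P,O\subseteq A$, put $\alpha=\mathrm{att}(P,O)$ and $\beta=\mathrm{att}(O,P)$. The *reward* is
$$\mathrm{rew}(P,O)=\begin{cases}0&\text{if $P$ is not conflict-free,}\\ 1&\text{if $P$ is conflict-free and }\beta=0,\\ \frac12\left(1+\frac{\alpha}{\alpha+1}-\frac{\beta}{\beta+1}\right)&\text{otherwise.}\end{cases}$$
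The *strength* $\mathrm{str}_F(x)$ of $x\in A$ is the value of the game in which the proponent chooses $P\subseteq A$ with $x\in P$, the opponent chooses $O\subseteq A$, and the proponent receives $\mathrm{rew}(P,O)$. The *game-theoretic semantics* ranks arguments by strength.

It is convenient to use the *advantage* $\mathrm{adv}=2\,\mathrm{rew}-1$. In the third case of the definition,
$$\mathrm{adv}(P,O)=\frac1{1+\beta}-\frac1{1+\alpha}.\tag{1}$$

**Example 3.2.** Let $A=\{x,u,v,w\}$ and $R=\{(w,u),(u,v),(v,x),(w,x)\}$. The conflict-free sets containing $x$ are $\{x\}$ and $\{x,u\}$. Against them only $O\cap\{v,w\}$ matters, and the rewards are as follows.

| | $\emptyset$ | $\{v\}$ | $\{w\}$ | $\{v,w\}$ |
|---|---|---|---|---|
| $\{x\}$ | 1 | 1/4 | 1/4 | 1/6 |
| $\{x,u\}$ | 1 | 1/2 | 1/6 | 3/8 |

The probabilities $5/7$ and $2/7$ are optimal for the two rows, and likewise for the last two columns. Hence $\mathrm{str}_F(x)=19/84$. Randomisation is needed although $F$ is acyclic.

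We study two decision problems.

> **StrongerMT**
> **Input:** AAF $F=(A,R)$ and $x,y\in A$.
> **Question:** Is $\mathrm{str}_F(x)\ge\mathrm{str}_F(y)$?

> **EquivMT**
> **Input:** AAF $F=(A,R)$ and $x,y\in A$.
> **Question:** Is $\mathrm{str}_F(x)=\mathrm{str}_F(y)$?

We will need the following property, which goes back to Matt and Toni.

**Lemma 3.3.** *The strength of an argument of $F$ does not change when a disjoint AAF is added to $F$.*

*Proof.* If $P\subseteq A$, then $\mathrm{rew}(P,O)=\mathrm{rew}(P,O\cap A)$ for every $O$ in the union. If $O\subseteq A$, then $\mathrm{rew}(P,O)\le\mathrm{rew}(P\cap A,O)$ for every $P$. So optimal strategies for $F$ keep their guarantees. ∎

## 4 Game-Theoretical Perspective

We first leave argumentation aside and isolate a simple class of hard games.

**Definition 4.1.** A *sparse game* of dimension $n\ge2$ is a matrix $G$ over $\{-1,0,1\}$, with rows and columns indexed by $\{0,1\}^n$, that has at most three non-zero entries in each column. It is given by a circuit that maps a column to the list of its non-zero entries (row and sign).

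A column $c$ can be read as a homogeneous inequality $G(\mu,c)\ge0$ in at most three of the probabilities $\mu_r$. We specify sparse games by such inequalities. A row $r$ that names no variable receives the inequality $\mu_r\le0$. Unused columns are zero, and we leave at least one column unused. Then $-\mathrm{val}(G)$ is the least $\theta\ge 0$ such that some probability vector violates no inequality by more than $\theta$.

The next proposition scales up the usual encoding of circuits by linear programs; compare Feigenbaum et al. [1995].

**Proposition 4.2.** *For every $\mathcal L\in$ **EXPTIME** there is a polynomial-time map from words $w$ to sparse games $G_w$ such that $\mathrm{val}(G_w)=0$ if $w\in\mathcal L$ and $\mathrm{val}(G_w)<0$ otherwise.*

*Proof.* Some alternating machine decides $\mathcal L$ in polynomial space [Chandra et al., 1981]. We may assume that it has a step counter, so that its configuration graph is acyclic, and that every non-halting configuration $g$ has two distinct successors $g',g''$. Let $g_0$ be the initial configuration on $w$. Take one variable per configuration and require

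- $\mu_g\le\mu_{g'}$ and $\mu_g\le\mu_{g''}$ if $g$ is universal,
- $\mu_g\le\mu_{g'}+\mu_{g''}$ if $g$ is existential,
- $\mu_g\le0$ if $g$ halts and rejects, and
- $\mu_g\le\mu_{g_0}$ for all $g\ne g_0$.

If $w\in\mathcal L$, the uniform distribution on the configurations from which the machine accepts is a solution. Conversely, let a probability vector $\mu$ be a solution. By induction on the remaining number of steps, the machine accepts from every $g$ with $\mu_g>0$. The last family of inequalities gives $\mu_{g_0}>0$. ∎

This suffices for exact comparison. For approximation we need a gap, which we obtain from refereed games.

**Proposition 4.3** (Feige and Kilian, 1997). *Every $\mathcal L\in$ **EXPTIME** has a probabilistic polynomial-time referee, with private coins and a private channel to each of two players, such that the following holds. If $w\in\mathcal L$, some strategy of the first player makes the referee accept with probability at least $2/3$ against every strategy of the second. If $w\notin\mathcal L$, some strategy of the second player keeps this probability at most $1/3$ against every strategy of the first.*

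**Proposition 4.4.** *In Proposition 4.2 one can achieve $\mathrm{val}(G_w)\le-2^{-\mathrm{poly}(|w|)}$ for all $w\notin\mathcal L$.*

*Proof.* After padding, the referee uses a random string $\omega\in\{0,1\}^q$ and $q$ rounds, where $q\ge 2$ is polynomial in $|w|$. In each round it sends each player a one-bit question and receives a one-bit answer. A *history* is a sequence of at most $q$ question–answer pairs.

We use the sequence form of Koller et al. [1994]. A *plan* is a non-negative vector $\pi$ indexed by histories such that $\pi_h=\pi_{h(e,0)}+\pi_{h(e,1)}$ whenever $|h|<q$ and $e\in\{0,1\}$. The plans with $\pi_\varepsilon=1$ describe exactly the randomised strategies of the first player: $\pi_h$ is the probability of giving the answers in $h$ to the questions in $h$.

For histories $h,k$ of length $q$, let $\mathrm{acc}(\omega,h,k)$ be $1$ if the referee, given $\omega$ and the answers in $h$ and $k$, asks the questions in $h$ and $k$ and accepts. Otherwise let it be $0$. Put
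$$\Psi(\pi)=\sum_{e_1}\min_{a_1}\cdots\sum_{e_q}\min_{a_q}\ \sum_\omega\sum_{|h|=q}\mathrm{acc}\big(\omega,h,(e_1,a_1)\cdots(e_q,a_q)\big)\,\pi_h .$$
If $\pi_\varepsilon=1$, then $2^{-q}\Psi(\pi)$ is the acceptance probability against a best reply. We regard $\Psi$ as a binary formula of depth $5q$ with root $\rho$, whose leaves are variables $\pi_h$ or $0$. Write $\Psi_g$ for the subformula at node $g$. Take also a second complete binary tree, of depth $q-1$, that shares only its root $\rho$ with the formula.

There is one variable for each history and each node of the two trees. With $g',g''$ denoting the children of $g$ in the respective tree, we require:

1. $\mu_{h(e,0)}+\mu_{h(e,1)}\le\mu_h$ for $|h|<q$ and $e\in\{0,1\}$.
2. In the formula: $\mu_g\le\mu_{g'}+\mu_{g''}$ at a sum; $\mu_g\le\mu_{g'}$ and $\mu_g\le\mu_{g''}$ at a minimum; $\mu_g\le\mu_h$ at a leaf $\pi_h$; and $\mu_g\le0$ at a leaf $0$.
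3. In the second tree: $\mu_{g'}+\mu_{g''}\le\mu_g$ at an inner node, and $\mu_\varepsilon\le\mu_g$ at a leaf.

This is a sparse game of dimension $O(q)$, computable in polynomial time.

If $w\in\mathcal L$, take a plan with $\pi_\varepsilon=1$ and $\Psi(\pi)\ge2^{q-1}$. Assign $\pi_h$ to histories, $\Psi_g(\pi)$ to formula nodes, and $2^d$ to the non-root nodes of height $d$ in the second tree. Normalising gives a solution.

Now let $w\notin\mathcal L$, and let a probability vector $\mu$ violate no inequality by more than $\theta$. Define a plan by $\pi_\varepsilon=\mu_\varepsilon$ and
$$\pi_{h(e,0)}=\min(\mu_{h(e,0)},\pi_h),\qquad \pi_{h(e,1)}=\pi_h-\pi_{h(e,0)}.$$
Induction along the three families of inequalities gives, in turn,
$$\mu_h\le\pi_h+|h|\theta,\qquad \mu_g\le\Psi_g(\pi)+2^{5q}(q+2)\theta,\qquad \mu_\rho\ge2^{q-1}\mu_\varepsilon-2^q\theta$$
for histories $h$ and formula nodes $g$. Since $\Psi(\pi)\le2^q\mu_\varepsilon/3$, it follows that $\mu_\varepsilon\le2^{O(q)}\theta$. We have $\pi_h\le\mu_\varepsilon$ and $\Psi_g(\pi)\le2^{5q}\mu_\varepsilon$, and every variable of the second tree is at most $\mu_\rho+q\theta$. So each of the $2^{O(q)}$ entries of $\mu$ is at most $2^{O(q)}\theta$. They sum to $1$, whence $\theta\ge2^{-O(q)}$. ∎

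## 5 Testing Equality by Counting

An entry $G(r,c)$ of a sparse game is determined by whether $r$ equals one of three strings computed from $c$. Attack counts can measure the Hamming distance of two strings, but the reward does not single out distance zero. We overcome this with a jointly controlled lottery in the sense of Aumann and Maschler [1995]. We combine it with the familiar fact that random bits of prescribed parity look uniform on every proper subset.

Fix a sparse game $G$ of dimension $n$, and put $m=n+1\ge3$ and $L=3m$. For a row $r$, let $\hat r=0r\in\{0,1\}^m$. For a column $c$, list the pairs $(\hat r,G(r,c))$ with $G(r,c)\ne0$. Fill up the list with copies of $(1^m,1)$ to obtain three pairs $(\psi_i(c),\sigma_i(c))$, $i\in[3]$.

Words have $L$ positions $\ell=(i,j)\in[3]\times[m]$ and use the alphabet $\Gamma=\{0,1\}^3$.

- A *word for the row $r$* is any $\xi$ with $\xi_{ij}=(\hat r_j,s_{ij},s'_{ij})$ and $(-1)^{\sum_js_{ij}}=1$ for every $i$.
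- A *word for the column $c$* is any $\eta$ with $\eta_{ij}=(\psi_i(c)_j,t_{ij},t'_{ij})$ and $(-1)^{\sum_jt_{ij}}=-\sigma_i(c)$ for every $i$.

Define
$$(y,s,s')\circ(z,t,t')=\begin{cases}s\oplus t&\text{if }y=z,\\ s'\oplus t'&\text{if }y\ne z,\end{cases}\qquad\qquad \tau(\xi,\eta)=4\sum_\ell(\xi_\ell\circ\eta_\ell)-2L .$$

**Lemma 5.1.** *Let $\xi$ be a word for $r$ and $\eta$ a word for $c$. Suppose that one of them is fixed arbitrarily and the other is drawn uniformly.*

*(a) $\mathbb E[\tau]=0$ and $\mathbb E[\tau^2]=4L$.*

*(b) For every integer $N>L$ there are numbers $\lambda$ and $\kappa\ge2^{-8N}$, depending only on $n$ and $N$, such that*
$$\mathbb E\left[\frac1N-\frac1{3N+\tau}\right]=\lambda+\kappa\,G(r,c).$$

*Proof.* Let $\zeta_{ij}=\xi_{ij}\circ\eta_{ij}$ and $\chi_i=(-1)^{\sum_j\zeta_{ij}}$. The three blocks $(\zeta_{ij})_{j\in[m]}$ are independent.

If $\psi_i(c)\ne\hat r$, block $i$ uses the parity-constrained bits of the random word only on a proper subset of the positions, and unconstrained bits elsewhere. So the block is uniform on $\{0,1\}^m$. If $\psi_i(c)=\hat r$, then $\zeta_{ij}=s_{ij}\oplus t_{ij}$ for all $j$, so the block is uniform subject to $\chi_i=-G(r,c)$. The second case occurs for exactly one $i$ if $G(r,c)\ne0$, and for none otherwise. Hence, for a suitable $i$, each $\zeta\in\{0,1\}^L$ has probability
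$$2^{-L}\big(1-G(r,c)\,\chi_i\big).$$
As $m\ge3$, the bits $\zeta_\ell$ are fair and pairwise independent. This gives (a).

Let $\mathbb E_0$ denote expectation over uniform $\zeta\in\{0,1\}^L$. The identity in (b) holds with
$$\lambda=\frac1N-\mathbb E_0\left[\frac1{3N+\tau}\right],\qquad\kappa=\mathbb E_0\left[\frac{\chi_i}{3N+\tau}\right].$$
Using $1/k=\int_0^1z^{k-1}\,dz$, we obtain
$$\kappa=\int_0^1z^{3N-2L-1}\left(\frac{1-z^4}2\right)^{m}\left(\frac{1+z^4}2\right)^{2m}dz .$$
The integrand is non-negative, and it is at least $4^{-3N-2m}$ on $[1/4,1/2]$. Thus $\kappa\ge4^{-3N-2m-1}\ge2^{-8N}$. ∎

## 6 From Sparse Games to Frameworks

This section proves the central result.

**Theorem 6.1.** *From a sparse game $G$ one can compute in polynomial time a polynomially bounded integer $Q\ge L$ with the following property. For every integer $N\ge162Q^3$ one can construct, in time polynomial in $N$ and the size of the circuit for $G$, a shallow AAF $F$ with an argument $x$ such that*
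$$\mathrm{str}_F(x)=\tfrac12\big(1+\lambda+\kappa\,\mathrm{val}(G)\big).$$
*Here $\lambda$ and $\kappa$ are the numbers from Lemma 5.1.*

The difficulty is to make the players choose sets that encode words. We arrange that $1+\alpha\approx3N$ and $1+\beta\approx N$. Near this point, one attack suffered by the proponent offsets nine attacks that she delivers. We balance the encoding arguments at exactly this rate, so that the first-order terms of (1) vanish in expectation. The second-order terms then punish the proponent for variance in $\alpha$ and the opponent for variance in $\beta$. Each player exploits this through random tests that create variance exactly when the other player violates a constraint.

### 6.1 The Construction

A *transversal* of a family of sets contains exactly one element of each member. The following is a standard gate-by-gate encoding.

**Lemma 6.2.** *One can compute in polynomial time a set $U$ and a family $\mathcal X$ of subsets of $U$ with these properties.*

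*(a) Some subfamily of $\mathcal X$ partitions $U$.*

*(b) $U$ contains distinct elements $u_{\ell,\gamma,k}$, called letters, for all positions $\ell$, all $\gamma\in\Gamma$ and $k\in[2]$.*

*(c) The transversals $p\subseteq U$ of $\mathcal X$ correspond bijectively to the pairs of a row $r$ and a word $\xi$ for $r$. The letters in such a transversal are exactly the $2L$ elements $u_{\ell,\xi_\ell,k}$.*

*The same holds for columns, with a set $V_0$, a family $\mathcal Y_0$ and letters $v_{\ell,\gamma,k}$.*

*Proof.* Take a circuit whose inputs are $r$, all $s'_{ij}$, and all $s_{ij}$ with $j<m$. It computes the bits $s_{im}$ from the parity conditions. For every $\ell$ and $\gamma$, it has two separate gates that test whether $\xi_\ell=\gamma$.

For each input or gate $g$, create elements $g^0,g^1$ and the set $\{g^0,g^1\}$. For each gate, create one element per line of its truth table, and the set of these four elements. These sets partition $U$. Next, consider each of the three ports of each gate, and let $g$ be the input or gate whose value appears there. Add the set consisting of $g^0$ and the lines that have value $1$ at this port.

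A transversal selects values and lines, and the sets added last say that these agree. So transversals are exactly the evaluations of the circuit. The letters are the elements $g^1$ of the testing gates. For columns, first evaluate the circuit for $G$ and then proceed in the same way. ∎

**The core.** For the opponent, add *tests* $d_{X,i}$ and *blanks* $\bar d_{X,i}$ for all $X\in\mathcal X$ and $i\in[2L]$. Let $V$ consist of $V_0$ and these arguments. Let $\mathcal Y$ consist of $\mathcal Y_0$ and all pairs $\{d_{X,i},\bar d_{X,i}\}$. Fix a subfamily $\mathcal Y^*\subseteq\mathcal Y$ that partitions $V$.

For the proponent, put $K=8|\mathcal Y|+10L^2+1$. Let $C$ consist of tests $e_{Y,i}$ and blanks $\bar e_{Y,i}$ for all $Y\in\mathcal Y$ and $i\in[K]$. The attacks among $U$, $V$ and $C$ are the following.

- $u_{\ell,\gamma,k}$ attacks $v_{\ell,\gamma',k'}$ whenever $\gamma\circ\gamma'=1$.
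- Every $u\in X$ attacks every $d_{X,i}$.
- Every $v\in Y$ attacks every $e_{Y,i}$.

**Balancing.** Let $\deg(u)$ be the number of members of $\mathcal X$ that contain $u\in U$, and $\deg(v)$ the number of members of $\mathcal Y$ that contain $v\in V$. Let $\iota$ be $1$ on all letters and on the tests $d_{X,i}$, and $0$ on the rest of $U\cup V$. Define
$$\begin{aligned}
\mathrm{toll}(u)&=L\deg(u), & \mathrm{prize}(u)&=8L\deg(u)-\iota(u) &&(u\in U),\\
\mathrm{toll}(e_{Y,i})&=0, & \mathrm{prize}(e_{Y,i})&=9,\\
\mathrm{toll}(\bar e_{Y,i})&=1, & \mathrm{prize}(\bar e_{Y,i})&=9,
\end{aligned}$$
and $\mathrm{src}(v)=9(1+\deg(v))-\iota(v)$ for $v\in V$. We extend these functions to sets by summation. Put
$$a_0=9(K+1)|\mathcal Y|+9|\mathcal Y^*|+8L|\mathcal X|-2L,\qquad b_0=K|\mathcal Y|+|\mathcal Y^*|+L|\mathcal X| .$$
Note that $a_0-3b_0-2>0$. Let $H$ consist of the following new arguments.

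- For each $u\in U\cup C$, there are $\mathrm{toll}(u)$ *tolls*, which attack $u$.
- For each $u\in U\cup C$, there are $\mathrm{prize}(u)$ *prizes*, which are attacked by $u$.
- There are $a_0-3b_0-2$ *fillers*.

**The framework.** Add a set $B$ of $N-1-b_0-|H|$ *ballast* arguments, and put $W=V\cup H\cup B$. Add the argument $x$, attacked by every member of $W$. Finally, add a set $S$ of $\max_v\mathrm{src}(v)$ unattacked *sources*. Each $v\in V$ is attacked by $\mathrm{src}(v)$ sources, each filler by two, and each other member of $H\cup B$ by three. This completes $F$.

Let $Q$ be the number of attacks that do not involve $B$. It is polynomially bounded and does not depend on $N$. Counting the attacks on $x$ and the attacks by tolls gives $Q\ge |H|+b_0\ge L$. So $B$ is well defined for $N\ge162Q^3$, which we assume from now on.

Every attack has exactly one end in $W$. Every attack also leads forward in the sequence of seven layers
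$$S,\quad\text{tolls},\quad U,\quad V,\quad C,\quad\text{prizes, fillers and ballast},\quad\{x\}.$$
Hence $F$ is shallow.

### 6.2 The Game on the Core

For $p\subseteq U\cup C$ and $o\subseteq V$, define
$$a=\mathrm{att}(p,o)+\mathrm{prize}(p)+\mathrm{src}(o)-a_0,\qquad b=\mathrm{att}(o,p)+\mathrm{toll}(p)+|o|-b_0 .$$
For $P=\{x\}\cup S\cup p$ and $O=H\cup B\cup o$, we have
$$\begin{aligned}1+\beta&=1+|H|+|B|+b_0+b=N+b,\\ 1+\alpha&=1+3(|H|+|B|)-(a_0-3b_0-2)+a_0+a=3N+a.\end{aligned}$$
So the advantage of this pair is
$$h(p,o)=\frac1{N+b}-\frac1{3N+a}.$$
We first solve the game with payoff $h$. Call $p$ *regular* if $p\cap U$ is a transversal of $\mathcal X$ and $|p\cap C|=K|\mathcal Y|$. Call $o$ *regular* if it is a transversal of $\mathcal Y$.

**Lemma 6.3.** *Let $p\cap U$ be a transversal of $\mathcal X$ with word $\xi$, and let $o$ be regular with word $\eta$. Then $b=|p\cap C|-K|\mathcal Y|$ and $a=\tau(\xi,\eta)+9b$. In particular, $b=0$ and $a=\tau(\xi,\eta)$ if $p$ is regular.*

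*Proof.* The degrees in $p\cap U$ sum to $|\mathcal X|$, those in $o$ sum to $|\mathcal Y|$, and $|o|=|\mathcal Y^*|$. Each test in $p\cap C$ is attacked exactly once by $o$, and each blank in $p\cap C$ has toll $1$. This gives the formula for $b$.

Let $t$ be the number of tests in $o$. Each of them is attacked exactly once by $p$. Each position with $\xi_\ell\circ\eta_\ell=1$ contributes four attacks between letters. Therefore
$$\begin{aligned}\mathrm{att}(p,o)&=\tau+2L+t,\\ \mathrm{src}(o)&=9|\mathcal Y^*|+9|\mathcal Y|-2L-t,\\ \mathrm{prize}(p)&=8L|\mathcal X|-2L+9|p\cap C|.\end{aligned}$$
Adding these and subtracting $a_0$ gives the formula for $a$. ∎

Strategies $\mu,\nu$ for $G$ induce the following *honest* strategies.

- The proponent draws a row from $\mu$ and a uniform word for it, and takes the corresponding transversal of $\mathcal X$. Independently for each $Y\in\mathcal Y$, she adds all $K$ tests $e_{Y,i}$ with probability $1/K$, and all $K$ blanks $\bar e_{Y,i}$ otherwise.
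- The opponent draws a column from $\nu$ and a uniform word for it, and takes the corresponding transversal of $\mathcal Y_0$. Independently for each $X\in\mathcal X$, he adds all $2L$ tests $d_{X,i}$ with probability $1/2$, and all $2L$ blanks $\bar d_{X,i}$ otherwise.

Honest strategies produce only regular sets.

**Lemma 6.4.** *If one player is honest and the other plays an arbitrary fixed set, then $\mathbb E[a]=9\,\mathbb E[b]$.*

*Proof.* The quantity $\mathbb E[a-9b]$ is an affine function of the indicator vector of the fixed set. It vanishes on regular sets by Lemmas 6.3 and 5.1(a). So it suffices to show that every argument has coefficient zero.

At each position of a uniform word, the last two bits are uniform. Thus each letter of the other player is joined by an attack to two chosen letters with probability $1/2$, and to none otherwise. The mean is $1$.

Let the opponent be honest. An argument $u\in U$ attacks $\iota(u)+L\deg(u)$ members of $o$ on average, so its coefficient is
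$$\iota(u)+L\deg(u)+\mathrm{prize}(u)-9\,\mathrm{toll}(u)=0 .$$
Every member of $C$ adds $9$ to $a$ and $1$ to $b$, so its coefficient is zero as well.

Let the proponent be honest. On average, $v\in V$ is attacked by $\iota(v)$ members of $p$ and attacks $\deg(v)$ members of $p$. Its coefficient is $\iota(v)+\mathrm{src}(v)-9(\deg(v)+1)=0$. ∎

In the situation of Lemma 6.4, define
$$\Phi=\mathbb E[27b^2-a^2]=27\,\mathrm{Var}(b)-54\,\mathbb E[b]^2-\mathrm{Var}(a).\tag{2}$$
If the fixed set is regular, then $\Phi=-4L$ by Lemmas 6.3 and 5.1(a).

**Lemma 6.5.**

*(a) If the opponent is honest and $p$ is not regular, then $\Phi\le-4L-1$.*

*(b) If the proponent is honest and $o$ is not regular, then $\Phi\ge0$.*

*Proof.* (a) Since $o$ is always a transversal of $\mathcal Y$, the number $b$ is not random. So $\Phi=-54b^2-\mathrm{Var}(a)$.

Suppose that $|p\cap X|\ne1$ for some $X\in\mathcal X$. The opponent's choice for $X$ contributes $2L(|p\cap X|+17)$ to $a$ if he takes the tests, and $2L\cdot18$ if he takes the blanks. This contribution is independent of the rest of $a$. Hence
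$$\mathrm{Var}(a)\ge L^2(|p\cap X|-1)^2\ge L^2\ge4L+1,$$
where we used $L\ge9$.

Otherwise $p\cap U$ is a transversal and $|p\cap C|\ne K|\mathcal Y|$. By Lemma 6.3, $b$ is a non-zero integer and $\mathrm{Var}(a)=\mathrm{Var}(\tau)=4L$. So $\Phi\le-4L-54$.

(b) Let $\delta_Y=|o\cap Y|-1$ and $\Delta=\sum_{Y\in\mathcal Y}\delta_Y^2\ge1$. Let $I_Y$ indicate that the proponent takes the tests for $Y$. Then
$$b=K\sum_{Y\in\mathcal Y}I_Y\delta_Y+\sum_{Y\in\mathcal Y^*}\delta_Y .$$
Therefore $\mathrm{Var}(b)=(K-1)\Delta$. By the Cauchy–Schwarz inequality, $\mathbb E[b]^2\le(2\sum_Y|\delta_Y|)^2\le4|\mathcal Y|\Delta$.

The only random part of $a$ is the number of attacks between letters, because $\mathrm{prize}(p)$ is constant and each test in $o$ is attacked exactly once by $p$. The set $p$ has $2L$ letters, and each of them attacks eight letters of $V_0$. Thus $\mathrm{Var}(a)\le(16L)^2$. By (2) and the choice of $K$,
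$$\Phi\ge27(K-1-8|\mathcal Y|)\Delta-256L^2=270L^2\Delta-256L^2\ge0 .\qquad∎$$

From now on, $\mu$ and $\nu$ are optimal for $G$, and $v^*=\lambda+\kappa\,\mathrm{val}(G)$. By Lemmas 6.3 and 5.1(b), $v^*$ is the expectation of $h$ when both players are honest. In particular, $-1<v^*<1/N$.

**Proposition 6.6.** *The honest opponent ensures $\mathbb E[h]\le v^*$ against every $p\subseteq U\cup C$. The honest proponent ensures $\mathbb E[h]\ge v^*$ against every $o\subseteq V$.*

*Proof.* A regular $p$ with row $r$ yields $\lambda+\kappa\,G(r,\nu)\le v^*$, by Lemmas 6.3 and 5.1(b). Likewise, a regular $o$ with column $c$ yields $\lambda+\kappa\,G(\mu,c)\ge v^*$.

For irregular sets we expand $h$. The numbers $a+a_0$ and $b+b_0$ count attacks that do not involve $B$, so they lie in $[0,Q]$. Their means under honest play are $a_0$ and $b_0$. Hence $|a|,|b|\le Q$ for all $p$ and $o$. We have the identity
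$$h=\frac2{3N}+\frac{a-9b}{9N^2}+\frac{27b^2-a^2}{27N^3}+\left(\frac{a^3}{27N^3(3N+a)}-\frac{b^3}{N^3(N+b)}\right).$$
The bracket has absolute value at most $3Q^3/N^4\le1/(54N^3)$. By Lemma 6.4, whenever one player is honest,
$$\left|\,27N^3\Big(\mathbb E[h]-\frac2{3N}\Big)-\Phi\,\right|\le\frac12 .\tag{3}$$
Averaging (3) over honest play of the other player shows that $27N^3(v^*-\frac2{3N})$ lies within $1/2$ of $-4L$. By (3) and Lemma 6.5, the quantity $27N^3(\mathbb E[h]-\frac2{3N})$ is at most $-4L-\frac12$ for irregular $p$, and at least $-\frac12$ for irregular $o$. Both claims follow. ∎

### 6.3 The Full Game

It remains to show that neither player gains by deviating outside the core.

*Proof of Theorem 6.1.* We show that the game with payoff $\mathrm{adv}$ has value $v^*$.

*Upper bound.* The opponent plays $O=H\cup B\cup o$ with $o$ honest. Let $P$ be any set containing $x$. If $P$ meets $W$, it is not conflict-free, and the advantage is $-1<v^*$. Otherwise (1) applies, since $O$ attacks $x$. Adding the missing sources to $P$ does not change $\beta$ and does not decrease $\alpha$. So $\mathrm{adv}(P,O)\le h(P\cap(U\cup C),o)$, whose mean is at most $v^*$ by Proposition 6.6.

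*Lower bound.* The proponent plays the conflict-free set $P=\{x\}\cup S\cup p$ with $p$ honest. Fix any $O$. No attack joins $P$ to an argument outside $W$, so we may assume $O\subseteq W$. If $O=\emptyset$, the advantage is $1$. Otherwise (1) applies. Let $k=|O\cap B|$. We always have $\alpha\ge3k$ and $\beta\le k+Q$.

*Case 1: $k\ge2Q+5$.* Then $1+\alpha\ge2(3+\beta)$. Adding a missing member of $H\cup B$ to $O$ increases $\alpha$ by some $i\le4$ and $\beta$ by some $j\in\{1,2\}$. This changes the advantage by
$$\frac{i}{(1+\alpha)(1+\alpha+i)}-\frac{j}{(1+\beta)(1+\beta+j)}\le\frac4{(1+\alpha)^2}-\frac1{(3+\beta)^2}\le0 .$$
The enlarged set is still in Case 1. Repeating the step gives $\mathrm{adv}(P,O)\ge h(p,O\cap V)$, whose mean is at least $v^*$ by Proposition 6.6.

*Case 2: $k\le2Q+4$.* The expected number of attacks from $w\in W$ to $P$ is $1+\deg(w)$ if $w\in V$, at most $2$ if $w$ is a toll, and $1$ otherwise. In each case, the number of sources attacking $w$ exceeds it by at least one. As $O\neq\emptyset$, we always have $\alpha\ge\mathbb E[\beta]+1$. Also $\mathbb E[\beta]\le3Q+4$. Jensen's inequality now gives
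$$\mathbb E[\mathrm{adv}]\ge\frac1{1+\mathbb E[\beta]}-\frac1{2+\mathbb E[\beta]}\ge\frac1{(3Q+6)^2}\ge\frac1N>v^* .$$

Thus $\mathrm{str}_F(x)=(1+v^*)/2$. The construction clearly runs within the stated time. ∎

## 7 Complexity of the Game-theoretic Semantics

We can now classify the two problems from Section 3.

**Theorem 7.1.** *StrongerMT and EquivMT are **EXPTIME**-complete. Both remain so on acyclic bipartite AAFs without walks longer than six.*

*Proof.* The reward matrix has at most $4^{|A|}$ entries, each computable in polynomial time. Linear programming therefore yields all strengths exactly in time $2^{O(|A|)}$.

For hardness, let $\mathcal L\in$ **EXPTIME** and take $G_w$ from Proposition 4.2. Let $G'$ be the zero matrix of the same dimension. Apply Theorem 6.1 to $G_w$ and $G'$, using the least $N$ that is admissible for both. Then $\lambda$ and $\kappa$ are the same in both constructions. Let $F$ be the disjoint union of the two AAFs, with distinguished arguments $x$ and $y$, respectively. It is shallow, and Lemma 3.3 gives
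$$\mathrm{str}_F(x)-\mathrm{str}_F(y)=\frac\kappa2\,\mathrm{val}(G_w).\tag{4}$$
This difference is zero if $w\in\mathcal L$ and negative otherwise. So $w\mapsto(F,x,y)$ reduces $\mathcal L$ to both problems. ∎

**Corollary 7.2.** *There is a $\delta>0$ such that no deterministic algorithm solves StrongerMT or EquivMT in time $O(2^{|A|^\delta})$, even on shallow AAFs.*

*Proof.* By the time hierarchy theorem, some language in **EXPTIME** cannot be decided in time $O(2^{|w|})$. Its reduction produces AAFs with $|A|\le|w|^d$ for some constant $d$ and all long enough $w$. Take $\delta=1/(2d)$. ∎

In the hard instances, every attacker of $x$ or $y$ is attacked by an unattacked argument. Both arguments therefore lie in the grounded extension. Their order under the discussion-based semantics is determined by the walks of length at most six.

The value of an exponentially large linear program can have exponentially many digits. The hardness does not depend on inspecting all of them.

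**Theorem 7.3.** *Fix $\delta>0$. On shallow AAFs, it is **EXPTIME**-hard to distinguish $\mathrm{str}_F(x)=\mathrm{str}_F(y)$ from $\mathrm{str}_F(x)\le\mathrm{str}_F(y)-2^{-|A|^\delta}$.*

*Proof.* Use Proposition 4.4 in the proof of Theorem 7.1. Since $\kappa\ge2^{-8N}$ and $N$ is polynomial in $|w|$, the difference (4) is at most $-2^{-\mathrm{poly}(|w|)}$ for $w\notin\mathcal L$. Add polynomially many isolated arguments, until $|A|^\delta$ exceeds this polynomial. The AAF stays shallow, and by Lemma 3.3 the two strengths do not change. ∎

Coarse approximation behaves differently. Fortnow et al. [2008] show that the value of a game with payoffs in $[0,1]$, given by a circuit, can be approximated to additive error $1/k$ by a zero-error randomised algorithm with an **NP** oracle. Its expected running time is polynomial in $k$ and the circuit size. This applies to the reward matrix. So strengths can be obtained to logarithmically many bits of precision within the polynomial hierarchy, whereas $|A|^\delta$ bits are **EXPTIME**-hard for every $\delta>0$.

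## 8 Conclusion

Ranking arguments by the game-theoretic semantics is **EXPTIME**-complete. Ranking-based semantics thus range from polynomial time, as for the discussion-based semantics, to provable intractability. Neither cycles nor long walks are needed for the lower bound. Restricting to acyclic or bipartite frameworks, or bounding the length of walks by six, does not help.

Several questions remain. Our proof uses the standard function $k\mapsto k/(k+1)$ in the reward, and we make no claim about other functions or about the variants of Baroni et al. [2017]. We do not know the least walk length at which hardness appears. The construction also needs arguments with many attackers, so it leaves open frameworks of bounded degree. Finally, we have not determined the exact complexity of approximating strengths to a constant error.
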